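# The Needle in a Haystack Revisited: A Short Proof of the Phase Transition for Detection in Clutter

Claude

*Autonomous unpublished manuscript*

**Abstract**

An iid sequence of length $N$ with pmf $p_1$ is hidden among $M$ iid sequences with pmf $p_0$. Jedynak and Karakos proved that the probability of missing it passes from 0 to 1 as $\frac1N\log M$ crosses $D(p_1,p_0)$, whether or not the pmfs are known. We prove both cases at once, in under a page, from the weak law of large numbers, Markov's inequality and symmetry.

**Keywords:** outlier detection, phase transition, Kullback-Leibler distance, likelihood ratio, change of measure.

## 1 Introduction

The road tracker of Geman and Jedynak (1996) breaks down abruptly once an image contains too much clutter. Yuille and Coughlan (2000) explained this as a phase transition. Jedynak and Karakos (2006) located the transition for the error probability of the maximum likelihood estimator. Their main theorem says that a plug-in estimator, which knows neither distribution, has its transition at the same place.

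Theirs is the only proof of that theorem known to us. It uses both bounds of Sanov's theorem, two constrained minimizations, the continuity of a rate function and two auxiliary lemmas. A further large deviation estimate controls a three-term remainder, which arises because the plug-in scores are dependent.

Later work on neighboring questions also relies on Sanov's theorem. Li et al. (2014) obtain error exponents for fixed $M$. Geiger et al. (2026) do so for subexponential $M$, by comparing the pooled empirical distribution with $p_0$, as we shall. Wang (2026) treats a testing problem with exponentially many sequences and known pmfs, and bounds a sum much like our (10) by partitioning the simplex.

The purpose of this paper is to remove the large deviation analysis. Below the transition, one expectation controls all the competing sequences for both estimators, and a deterministic identity deals with the dependence. Above it, one inequality applies to every estimator.

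The tools are classical, and our contribution is the way they are combined. Summing over the polynomially many empirical distributions is familiar from Hoeffding (1965) and Shtarkov (1987). The inequality used above the transition is the strong converse argument of Wolfowitz (1957), in the form given by Verdú and Han (1994). We prove both steps in full.

Let $X_1,\dots,X_{M+1}$ be independent *lines*, each made of $N$ iid letters from an alphabet of size $k$. The letters of line $t$, the *target*, have probability mass function (pmf) $p_1$. Those of the other lines, the *distractors*, have pmf $p_0\ne p_1$. We wish to recover $t$. For pmfs $p,q$ and a word $w=(w^1,\dots,w^N)$, write

$$q^N(w)=\prod_{n=1}^N q(w^n),\qquad D(p,q)=\sum_a p(a)\log\frac{p(a)}{q(a)}\ \ge 0, \tag{1}$$

with logarithms in base 2, and put $D=D(p_1,p_0)$. The pmfs may have zeros, and $c/0=\infty$ for $c>0$. All limits are taken as $N\to\infty$ with $M=M(N)\to\infty$. We abbreviate "with probability tending to one" to *whp*.

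## 2 Known Distributions

The maximum likelihood estimator (mle) selects the line with the largest likelihood ratio:

$$\hat t=\arg\max_m L_m,\qquad L_m=\frac{p_1^N(X_m)}{p_0^N(X_m)}. \tag{2}$$

Its error probability is $e(M,N)=\mathbb P(\hat t\ne t)$. We say that $M$ is *below the critical rate* if

$$M2^{-N(D-\varepsilon)}\to0\quad\text{for some }\varepsilon>0, \tag{3}$$

and *above the critical rate* if

$$M2^{-N(D+\varepsilon)}\to\infty\quad\text{for some }\varepsilon>0. \tag{4}$$

When $D=\infty$, (3) always holds and (4) never does.

**Theorem 1** (Jedynak and Karakos, Theorem 2). *Under (3), $e(M,N)\to0$. Under (4), $e(M,N)\to1$.*

The threshold can be seen directly. The likelihood ratio of a distractor has mean at most 1, so the distractors together contribute about $M$ at most. The target alone contributes about $2^{ND}$.

**Note:** Jedynak and Karakos leave ties unspecified. We break them uniformly at random, and treat other rules in Section 4.

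## 3 Unknown Distributions

Denote the empirical distributions of line $m$ and of the remaining lines by

$$\hat p_m(a)=\frac1N\sum_{n=1}^N\mathbf 1\{X_m^n=a\},\qquad \hat p_{(m)}=\frac1M\sum_{j\ne m}\hat p_j. \tag{5}$$

Substituting them for $p_1$ and $p_0$ in (2) gives the estimator of Jedynak and Karakos,

$$\tilde t=\arg\max_m\tilde L_m,\qquad \tilde L_m=\frac{\hat p_m^N(X_m)}{\hat p_{(m)}^N(X_m)}=2^{ND(\hat p_m,\hat p_{(m)})}. \tag{6}$$

Its error probability is $\tilde e(M,N)=\mathbb P(\tilde t\ne t)$. Here is their main theorem.

**Theorem 2** (Jedynak and Karakos, Theorem 3). *Under (3), $\tilde e(M,N)\to0$. Under (4), $\tilde e(M,N)\to1$.*

Ignorance of $p_1$ costs little because $\hat p_m$ takes only polynomially many values. Ignorance of $p_0$ costs little because its $M+1$ estimates nearly coincide. Indeed, by (5), for every line $m$ and letter $a$,

$$\bigl|\hat p_{(m)}(a)-\hat p_{(t)}(a)\bigr|=\frac{|\hat p_t(a)-\hat p_m(a)|}{M}\le\frac1M. \tag{7}$$

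So the law of large numbers for $\hat p_{(t)}$ controls all of them, and no rate of convergence is needed.

## 4 Complements

The results of this section are by-products of the proof of Theorems 1 and 2, and are not used in it. When $D<\infty$, let $\sigma^2$ be the variance of $\log(p_1/p_0)$ under $p_1$. It is positive, for instance, when $p_0$ and $p_1$ have the same support.

We first return to ties. Under (3) they do not matter, since we show that the target is whp the only maximizer. Under (4) they can matter. If $p_1=(1,0)$ and $p_0=(\frac12,\frac12)$, no line has a larger likelihood ratio than the target, so an mle that resolves ties in its favor never errs. Such exceptions require $\sigma^2=0$.

**Proposition 1.** *Assume (4) and $\sigma^2>0$. Then whp some distractor $m$ has $L_m>L_t$ and $\tilde L_m>\tilde L_t$.*

Next we describe the transition itself, in the manner of the normal approximation of Strassen (1962) for channel coding. Let $\Phi$ be the standard normal distribution function.

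**Theorem 3.** *If $D<\infty$, $\sigma^2>0$ and $(\log M-ND)/(\sigma\sqrt N)\to z\in\mathbb R$, then $e(M,N)$ and $\tilde e(M,N)$ both tend to $\Phi(z)$.*

Finally, Jedynak and Karakos conjectured an extension to ergodic Markov chains. Let the lines $(X_m^0,\dots,X_m^N)$ be independent stationary chains on the same finite alphabet. The target has an irreducible transition matrix $p_1$ with stationary law $\pi_1$. The distractors have an irreducible transition matrix $p_0\neq p_1$ with stationary law $\pi_0$. Put

$$q^N(w)=\prod_{n=1}^Nq(w^n|w^{n-1}),\qquad D=\sum_a\pi_1(a)\,D\bigl(p_1(\cdot|a),p_0(\cdot|a)\bigr). \tag{8}$$

Let $\hat p_m$ and $\hat p_{(m)}$ be the row-normalized transition counts of line $m$ and of the other lines pooled, with empty rows taken to be uniform. Define the estimators by the ratios in (2) and (6).

**Theorem 4.** *Theorems 1 and 2 hold in this Markov model.*

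## 5 Conclusions

Detection succeeds when the likelihood ratio of the target is well above the number of distractors, and fails when it is well below. Both facts follow without computing the probability of any rare event. The law of large numbers for $\log L_t$ then gives the theorems of Jedynak and Karakos. The central limit theorem gives the shape of the transition, and the ergodic theorem gives the Markov case.

## 6 Proofs

**Proof of Theorems 1 and 2:**

*Below the critical rate.* Assume (3) and set $\delta=\varepsilon/4$. Since $D(\hat p_m,p_1)\ge0$, every line satisfies

$$p_1^N(X_m)\le\hat p_m^N(X_m). \tag{9}$$

Let $\mathcal Q$ be the set of pmfs whose values are multiples of $1/N$. It contains every $\hat p_m$ and has at most $(N+1)^k$ elements. Put

$$S=\sum_{m\ne t}\ \sum_{q\in\mathcal Q}\frac{q^N(X_m)}{p_0^N(X_m)}. \tag{10}$$

Each of the following three events holds whp.

**(a)** $L_t>M2^{3N\delta}$.

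If $D<\infty$, then $\frac1N\log L_t\to D$ in probability by the law of large numbers, while $M2^{3N\delta}\le2^{N(D-\delta)}$ for large $N$ by (3). If $D=\infty$, the target whp contains a letter at which $p_0$ vanishes, and then $L_t=\infty$.

**(b)** $S\le M2^{N\delta}$.

Each term of $S$ has mean at most $\sum_wq^N(w)=1$. By Markov's inequality, (b) fails with probability at most $(N+1)^k2^{-N\delta}$.

**(c)** $\hat p_{(t)}\le2^{\delta}p_0$, and $\hat p_{(m)}\ge2^{-\delta}p_0$ for all $m$.

At a letter $a$ with $p_0(a)>0$, the law of large numbers gives $\hat p_{(t)}(a)\to p_0(a)$ in probability, and (7) gives the claim because $1/M\to0$. If $p_0(a)=0$, no distractor contains $a$ and both inequalities are trivial.

On these three events, every distractor $m$ satisfies

$$L_m\le S<L_t\qquad\text{and}\qquad\tilde L_m\le2^{N\delta}S<2^{-N\delta}L_t\le\tilde L_t. \tag{11}$$

The strict inequalities come from (a) and (b). The others come from (9), (c) and the fact that $\hat p_m^N(X_m)/p_0^N(X_m)$ is a term of $S$. Hence $\hat t=\tilde t=t$ whp.

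*Above the critical rate.* Assume (4), so that $D<\infty$, and let $\tau$ be either estimator. Let $\mathbb P_0$ be the law under which all $M+1$ lines are drawn from $p_0$. Then $\mathbb P$ has density $L_t$ with respect to $\mathbb P_0$, and $\mathbb P_0(\tau=t)=1/(M+1)$ by symmetry. Thus, for every $\gamma>0$,

$$\mathbb P(\tau=t)\le\mathbb P(L_t>\gamma)+\mathbb E_0\bigl[L_t\mathbf 1\{\tau=t,\ L_t\le\gamma\}\bigr]\le\mathbb P(L_t>\gamma)+\frac{\gamma}{M+1}. \tag{12}$$

Take $\gamma=2^{N(D+\varepsilon)}$. The first term on the right tends to 0 by the law of large numbers, and the second by (4). ∎

This completes the proof of the main theorem.

**Note:** Two side remarks of Jedynak and Karakos follow as well.

1. For an arbitrary estimator $\tau$, the average of $\mathbb P_0(\tau=t)$ over $t$ is $1/(M+1)$. So (12) bounds its success probability averaged over the position of the target, and no estimator succeeds under (4).

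2. One may replace $\hat p_{(m)}$ in (6) by the empirical distribution $\hat p$ of all the data, which is also within $1/M$ of $\hat p_{(t)}$. If $D<\infty$, both bounds in (c) hold whp for $\hat p$, and the proof is unchanged. If $D=\infty$, the lower bound still holds and keeps $\max_{m\ne t}D(\hat p_m,\hat p)$ bounded. Meanwhile, for a letter $a$ with $p_1(a)>0=p_0(a)$, we have $D(\hat p_t,\hat p)\ge\hat p_t(a)\log(M+1)-\log k\to\infty$ in probability.

**Proof of Proposition 1:** Let $q$ be a mixture of $p_1$ with the point mass at a letter that maximizes $p_1/p_0$ on the support of $p_1$. Give the point mass a positive weight so small that $D(q,p_0)<D+\varepsilon$. Since $\sigma^2>0$,

$$\sum_aq(a)\log\frac{p_1(a)}{p_0(a)}=D+4\eta\quad\text{for some }\eta>0.$$

Redraw line $t$ from $q$, keeping the distractors and the rule (2). Apply (12) to this model, with the density $q^N(X_t)/p_0^N(X_t)$ in place of $L_t$ and with $\gamma=2^{N(D+\varepsilon)}$. It shows that the rule whp misses the new line. By the law of large numbers, the score of that line under (2) whp exceeds $2^{N(D+3\eta)}$. So whp some distractor has $L_m>2^{N(D+3\eta)}$. This event involves only the distractors, so it also holds whp in the original model.

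In that model, (7) gives $\hat p_{(m)}\le2^\eta p_0$ for all $m$ whp, because letters with $p_0(a)=0$ never occur when $D<\infty$. By (9), the same distractor then has $\tilde L_m>2^{N(D+2\eta)}$. But $\frac1N\log L_t$ and $\frac1N\log\tilde L_t=D(\hat p_t,\hat p_{(t)})$ both tend to $D$ in probability. ∎

**Proof of Theorem 3:** Take $\delta=N^{-3/4}$ in the main proof. Event (b) still holds whp. Since $M$ grows exponentially, both $1/M$ and the standard deviation of $\hat p_{(t)}(a)$ are $o(\delta)$. So (c) holds whp by Chebyshev's inequality. By (11), and by (12) with $\gamma=M2^{-N\delta}$, either estimator satisfies

$$\mathbb P(L_t\le M2^{-N\delta})-o(1)\le\mathbb P(\tau\ne t)\le\mathbb P(L_t\le M2^{3N\delta})+o(1).$$

As $N\delta=o(\sqrt N)$, both bounds tend to $\Phi(z)$ by the central limit theorem for $\log L_t$. ∎

**Proof of Theorem 4:** We check each step of the main proof. Inequality (9) holds by nonnegativity of the Kullback-Leibler distance in each row. Let $\mathcal Q$ be the set of possible values of $\hat p_m$, which has at most $(N+1)^{k^2}$ elements. Each term of $S$ has mean at most $\sum_w\pi_0(w^0)q^N(w)=1$, which gives (b).

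By the ergodic theorem for finite irreducible chains, the frequency of the transition $a\to b$ in a line with matrix $p_i$ tends to $\pi_i(a)p_i(b|a)$, almost surely and in $L^1$. So $\frac1N\log L_t\to D$ if $D<\infty$, and $L_t=\infty$ whp otherwise. This gives (a).

By the triangle inequality, the frequencies pooled over the distractors tend to $\pi_0(a)p_0(b|a)$ in $L^1$. As in (7), leaving out line $m$ instead of line $t$ changes them by at most $1/M$. Since $\pi_0>0$, normalizing gives $\max_m|\hat p_{(m)}(b|a)-p_0(b|a)|\to0$ in probability. Also, whp no row of the pooled counts is empty, and then $\hat p_{(t)}$ vanishes wherever $p_0$ does. This gives (c), and (11) follows.

Under (4), the density of $\mathbb P$ with respect to $\mathbb P_0$ is $L_t\,\pi_1(X_t^0)/\pi_0(X_t^0)$. So (12) holds with its last term divided by the constant $\min_a\pi_0(a)$, and both terms still tend to 0. ∎
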